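# Complexity equals topological entropy in the discrete-time nonlinear May–Wigner model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We iterate the isotropic Gaussian force field of the nonlinear May–Wigner model in dimension $N$, with frozen disorder and without noise. The mean number of fixed points of this map is known to be $e^{N\Sigma+o(N)}$, with a complexity $\Sigma$ that becomes positive at the May–Wigner threshold. We prove that, for a solenoidal force of any strength, the topological entropy of a typical realization is $N\Sigma+o(N)$. Time is sent to infinity before the dimension. The lower bound holds for every mixture of gradient and solenoidal forces. We also obtain the whole Lyapunov spectrum of an invariant measure of asymptotically maximal entropy. The proof uses an integer number of replicas and no analytic continuation.

## 1. Introduction

Since the work of Gardner and Ashby [1] and May [2], a large system with random interactions has been expected to lose its stability at a sharp threshold. A linear analysis cannot tell what happens beyond that threshold. Fyodorov and Khoruzhenko [3] therefore introduced the nonlinear system $\dot x=-\mu x+f(x)$ on $\mathbb R^N$, with
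$$f_i=-\partial_iV+\frac1{\sqrt N}\sum_j\partial_jA_{ij}.\tag{1}$$
The potential $V$ and the antisymmetric matrix $A$ are independent centred Gaussian fields, with covariances
$$\langle V(x)V(y)\rangle=v^2\Gamma_V(|x-y|^2),\qquad \langle A_{ij}(x)A_{kl}(y)\rangle=a^2\Gamma_A(|x-y|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk})$$
and $\Gamma_V''(0)=\Gamma_A''(0)=1$. Put $\tau=v^2/(v^2+a^2)$ and $m=\mu/\big(2\sqrt{(v^2+a^2)N}\big)$. Whatever $\tau$, the mean number of equilibria is $e^{N\Sigma(m)+o(N)}$, where
$$\Sigma(m)=\frac{m^2-1}2-\ln m\quad(m<1),\qquad \Sigma(m)=0\quad(m\ge1).\tag{2}$$
Arnoulx de Pirey and van Wijland [4] rederived (2) by continuing negative moments of a regularized determinant in the number of replicas. Ipsen and Forrester [5] found the same rate for the fixed points of Gaussian maps. A recent replica calculation [6] predicts that the typical number of equilibria is exponentially smaller than the mean when $\tau>0$.

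Almost all these equilibria are unstable [7], so it is not clear what their number says about the motion. Wainrib and Touboul [8] conjectured a close correspondence between this number and chaos, and [6] singles out the connection with the dynamics as a central open question. Lyapunov spectra and entropy rates of random neural networks have been obtained numerically [9] and by mean-field methods [10, 11]. Mean-field methods send $N$ to infinity first. The entropy of a given system is defined by the opposite order of limits, and finite-time expansion rates bound it only from above.

Our aim is to show that, in discrete time, the complexity (2) is exactly the topological entropy per degree of freedom. We study
$$x_{t+1}=f(x_t)/\mu ,\tag{3}$$
whose fixed points are the equilibria counted in [3, 4]. We know of no earlier rigorous determination of the entropy per degree of freedom for an autonomous system of this kind. From [4] we take the idea of computing negative moments with replicated vectors. We apply it along whole orbits, where high integer moments control all initial conditions at once.

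## 2. Derivation

### 2.1. The setting, and the results

We fix $m$ and let $\tau=\tau_N\in[0,1]$ be arbitrary. The functions $\Gamma_V,\Gamma_A$ do not depend on $N$, so by Schoenberg's theorem they are Laplace transforms of finite positive measures. We assume that they are analytic at $0$. This covers $e^{-u}$ and the normalized power laws $(1+u)^{-\gamma}$.

We also allow a deterministic linear term and set
$$\Phi(x)=\Theta x+g(x),\qquad g=f/\mu,\qquad \sup_N\|\Theta\|<1.$$
The map (3) is the case $\Theta=0$. Let $h(\Phi)$ be the topological entropy of $\Phi$ on an absorbing ball. We write *whp* for "with probability tending to one as $N\to\infty$".

**Theorem 1.**

(i) *For every $\tau_N$ and $\Theta$, whp $h(\Phi)\ge N\Sigma(m)-o(N)$.*

(ii) *If $\Theta=0$ and $\tau_N\to0$, then $h(\Phi)/N\to\Sigma(m)$ in probability, for every $m>0$.*

**Theorem 2.** *Let $\Theta=0$, $\tau_N\to0$ and $m<1$. Whp, $\Phi$ has an ergodic invariant measure of entropy $N\Sigma(m)+o(N)$ whose Lyapunov exponents $\chi_1\ge\dots\ge\chi_N$ satisfy*
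$$\chi_{\lfloor\alpha N\rfloor}=\frac12\ln\frac{1-\alpha}{m^2}+o(1)\qquad\text{for each }\alpha\in(0,1).$$

This is Newman's spectrum for products of independent Gaussian matrices [12]. The condition $\tau_N\to0$ includes divergence-free forces ($\tau=0$) and forces with independent components ($\Gamma_V=\Gamma_A$, $\tau=1/(N+1)$). The latter fact follows from the covariance formula, in which $u=x-y$:
$$\langle g(x)g(y)^T\rangle=-\frac1{2m^2N}\Big\{\tau\big(\Gamma_V'\,\mathbb 1+2\Gamma_V''\,uu^T\big)+(1-\tau)\Big[\big(1-\tfrac1N\big)\Gamma_A'\,\mathbb 1+\tfrac2N\Gamma_A''\,(|u|^2\mathbb 1-uu^T)\Big]\Big\}.\tag{4}$$

We first compute the expansion of volumes over a finite block of time, uniformly in the initial point. The main difficulty comes afterwards, because directions expanded during one block may be contracted during the next. We show that a short curve which has begun to spread meets this accident on only a small part of its length. This holds for all such curves simultaneously, so it can be iterated forever in a single realization.

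The iteration is modelled on the growth lemmas of hyperbolic dynamics [13]. Discretizing orbits and perturbing by interpolation polynomials is in the spirit of Kaloshin and Hunt [14]. As in [15], we often reveal linear functionals of a Gaussian field one at a time, each chosen from the earlier answers. The conditional law is then the same as if they had been fixed in advance.

**Notation.** Singular values are $\sigma_1\ge\sigma_2\ge\dots$, and
$$\Lambda_k(M)=\sum_{j\le k}\ln\sigma_j(M),\qquad S(\alpha)=\frac12\int_0^\alpha\ln\frac{1-u}{m^2}\,du .$$
We have $\max S=\Sigma(m)$, attained at $\alpha_*=1-m^2$ when $m<1$. Positive constants $c,K$ do not depend on $N$ and may change from line to line. With $L=\ln N$, we use the scales
$$\zeta=N^{-20},\quad p=\lceil L^2\rceil,\quad \varepsilon=e^{-L^3},\quad \ell=\lceil L^4\rceil,\quad \eta=e^{-L^5},\quad R=\eta^3,\quad T=4\ell\lceil L^2\rceil .$$

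**Lemma 1.** *There are centred closed balls $B'\subset B$, with radii $\rho-1$ and $\rho$ independent of $N$, such that whp $\Phi(B)\subset B'$ and every orbit enters $B$. Moreover, whp $\Phi$ is holomorphic with $\|D\Phi\|,\|D^2\Phi\|\le K$ on the complex $c$-neighbourhood of $B$.*

*Proof.* The covariance (4) continues analytically, so $g$ extends to a tube $|\mathrm{Im}\,z|\le c$. There, $\mathrm{Re}\,(e\cdot g(z))$ has variance at most $K/N$ for complex unit vectors $e$. By Cauchy's estimate, on a smaller tube its increments have standard deviation at most $KN^{-1/2}(|e-e'|+|z-z'|)$.

Apply Dudley's bound and the Borell–TIS inequality [16] on the balls $|z|\le2^j$, and sum over $j$. Whp, $|g(z)|\le K\sqrt{\ln(2+|z|)}$ on the tube. Hence $|\Phi(x)|\le\max(|x|,\rho)-1$ for a large constant $\rho$. Cauchy's estimate bounds the derivatives. ∎

All later whp statements are intersected with this event. Gaussian computations are never conditioned on it. After a smooth cutoff outside a neighbourhood of $B'$, we may regard $\Phi$ as a $C^\infty$ self-map of a compact manifold, with the same invariant measures.

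### 2.2. Replicas in tangent space

**Lemma 2.** *Fix $\alpha\in(0,1)$ and let $k=\lfloor\alpha N\rfloor$. Whp, for all $x\in B$,*
$$\Lambda_k(D\Phi^\ell(x))\ge N\ell\,(S(\alpha)-o(1)),\qquad \sigma_k(D\Phi^\ell(x))\ge e^{-K\ell}.$$
*In particular, if $m<1$, then whp $\|D\Phi^\ell(x)\|\ge e^{c\ell}$ on $B$.*

*Proof.* Let $\mathcal I(M)=\mathbb E_\phi|M\phi|^{-k}$, where $\phi$ is Gaussian with covariance $\mathbb 1/N$. In the right singular basis of $M$, consider the event that $|\phi_j|\le N^{-1/2}\min(1,\sigma_k/\sigma_j)$ for all $j$. It has probability at least $c^N\prod_{j\le k}\sigma_k/\sigma_j$, and on it $|M\phi|\le\sigma_k$. Therefore
$$\mathcal I(M)\ge e^{-KN-\Lambda_k(M)}.\tag{5}$$

Fix $x$, reveal its orbit $x_0,\dots,x_\ell$, and put $M=D\Phi^\ell(x)$. Take $n=\lceil L^6\rceil$ independent replicas $\phi^i_0$ of $\phi$, and set $\phi^i_{t+1}=D\Phi(x_t)\phi^i_t$. Then
$$\langle\mathcal I(M)^n\rangle=\mathbb E\prod_{i\le n}|\phi^i_\ell|^{-k}.$$
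Reveal these vectors one at a time, replica after replica. Let $F$ be the span of the orbit and of all vectors preceding $\phi^i_t$. Let $w=w^i_t$ be the component of $\phi^i_t$ orthogonal to $F$.

For a unit vector $e$ orthogonal to $F$ and $w$, the variable $e\cdot Dg(x_t)w$ is odd under both reflections $e\mapsto-e$ and $w\mapsto-w$. No coordinate of $g(x_s)$, or of $Dg(x_s)u$ with $u\in F$, is odd under both. By isotropy, the variable is independent of everything revealed and of $Dg(x_t)(\phi^i_t-w)$. It is also independent of its analogues for other, orthogonal $e$. By (4), its variance is at least $|w|^2/(m^2N)$.

Let $\xi$ be a chi-square variable with $N'=N-(n+1)(\ell+1)$ degrees of freedom. Conditionally on the past, $|w^i_{t+1}|^2/|w^i_t|^2$ stochastically dominates $\xi/(m^2N)$, since a nonzero mean only increases a Gaussian norm stochastically. By Stirling's formula,
$$\mathbb E\Big(\frac{\xi}{m^2N}\Big)^{-k/2}=\Big(\frac{m^2N}2\Big)^{k/2}\frac{\Gamma((N'-k)/2)}{\Gamma(N'/2)}=e^{-N(S(\alpha)+o(1))}.$$
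Each initial vector contributes a factor of at most $e^{KN}$, and $|\phi^i_\ell|\ge|w^i_\ell|$. Successive conditional expectations give
$$\langle\mathcal I(M)^n\rangle\le e^{-nN\ell(S(\alpha)-o(1))}.$$

By Markov's inequality and (5), the first claim holds at $x$ with probability at least $1-e^{-nN}$. It therefore holds whp on an $\eta$-net of $B$, which has $e^{O(NL^5)}$ points. Apply the same result with a larger fraction, $k'=\lfloor\alpha'N\rfloor$. The inequality $\Lambda_{k'}\le kK\ell+(k'-k)\ln\sigma_k$ gives the second claim on the net. Moving $x$ by $\eta$ changes $M$ by at most $e^{K\ell}\eta\ll\sigma_k$, so both claims extend to $B$. ∎

### 2.3. The upper bound

Write $S^*(\chi)=\max_\alpha[S(\alpha)-\alpha\chi]$.

**Lemma 3.** *Let $\Theta=0$ and $\tau_N\to0$. Fix $t\in\mathbb N$ and $\chi\in\mathbb R$. Whp, for all $x\in B$ and all $k$,*
$$\Lambda_k(D\Phi^t(x))\le t\,(k\chi+NS^*(\chi))+N.$$

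*Proof.* Constants in this proof may depend on $t$ and $\chi$. For arbitrary deterministic $y_1,\dots,y_t\in B$, put $J_s=Dg(y_s)$, $M=J_t\cdots J_1$ and
$$\mathcal F=\frac1{2N}\ln\det(\mathbb 1+e^{-2t\chi}M^TM)\ \ge\ \frac{\Lambda_k(M)-kt\chi}{N}.$$
In $\mathcal F$, replace each $J_s$ by the nearest matrix of operator norm at most $K$. This changes nothing on the event of Lemma 1. It makes $\mathcal F$ bounded and $KN^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm.

On the orthogonal complement of the $y_s$, formula (4) gives
$$N\langle(J_s)_{ij}(J_{s'})_{kl}\rangle=\kappa_{ss'}\delta_{ik}\delta_{jl}+O(\tau+1/N)\,(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl}),$$
with $\kappa_{ss'}$ bounded and $\kappa_{ss}\to m^{-2}$. For $s=s'$ this holds on the whole space. The covariance operator of $(J_s)_s$ thus has norm $O(\tau+1/N)$, and Gaussian concentration gives
$$\mathbb P\big(\mathcal F>\langle\mathcal F\rangle+\tfrac12\big)\le e^{-cN/(\tau+1/N)}.\tag{6}$$

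To compute $\langle\mathcal F\rangle$ up to $o(1)$, we may compress the $J_s$ to that complement, which is a change of bounded rank. In the Wick expansion of $N^{-1}\langle\mathrm{Tr}(M^TM)^j\rangle$, only noncrossing pairings that join each $J$ to a $J^T$ survive [17]. Between two paired letters there are equally many $J$'s and $J^T$'s. In the word $(J_1^T\cdots J_t^TJ_t\cdots J_1)^j$, this forces paired letters to carry the same index.

The limiting singular value law is therefore, uniformly in the $y_s$, the compactly supported one for independent matrices with i.i.d. entries of variance $1/(m^2N)$. For such matrices the Cauchy–Binet formula gives
$$\mathbb E\det(\mathbb 1+e^{-2t\chi}M^TM)=\sum_k\binom Nk\Big(\frac{e^{-2k\chi}\,N!}{(N-k)!\,(m^2N)^k}\Big)^t\le2^Ne^{2Nt(S^*(\chi)+o(1))}.$$
By Jensen's inequality, $\langle\mathcal F\rangle\le tS^*(\chi)+\frac12\ln2+o(1)$. Finally, (6) allows a union bound over a net of $B^t$ with small fixed mesh, and $\mathcal F$ is $K$-Lipschitz in the $y_s$. ∎

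Use subadditivity, take $t$ large, and choose $\chi=S'(\alpha)$ or $\chi=0$. Whp, every ergodic measure then satisfies
$$\sum_{j\le\alpha N}\chi_j\le NS(\alpha)+o(N),\qquad \sum_j\max(\chi_j,0)\le N\Sigma(m)+o(N).\tag{7}$$
By Ruelle's inequality [18], the entropy of an ergodic measure of a $C^1$ map is at most the sum of its positive exponents. The variational principle [19] now gives $h(\Phi)\le N\Sigma(m)+o(N)$.

From here on $m<1$, while $\tau$ and $\Theta$ are arbitrary.

### 2.4. The randomness left after many observations

Let $C=-(\tau\Gamma_V'+(1-\tau)\Gamma_A')/(2m^2)$, so that $C'(0)=-1/(2m^2)$. Consider a scalar Gaussian field with covariance $C(|x-y|^2)$. Let $\delta(x|X)$ be its conditional standard deviation at $x$, given its values on a finite set $X$.

Put $d=\mathrm{dist}(x,\mathrm{span}\,X)$. The part of the field that is odd under reflection in $\mathrm{span}\,X$ is independent of the even part. Hence $\delta(x|X)^2\ge\frac12[C(0)-C(4d^2)]$. This bound increases with $d$ and is equivalent to $d^2/m^2$ as $d\to0$. Since $m<1$, we can fix constants $\beta<1<b$ and $r>0$ such that
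$$\beta\,\delta(x|X)\ge b\min(d,5r),\qquad \beta\,\delta(x|\emptyset)\ge5r.\tag{8}$$

We also need sets $X$ that span the whole space. Write $\hat x=(1,x)$. A *unit polynomial* of degree $j$ is a function $x\mapsto\mathsf P\cdot\hat x^{\otimes j}$, where the tensor $\mathsf P$ has Euclidean norm at most one. Products of unit polynomials are unit polynomials. We say that $x$ is *exposed* with respect to $X$ if some unit polynomial $P$ of degree $p$ vanishes on $X$ and has $|P(x)|\ge1/2$.

**Lemma 4.** *Let $X\subset B$ have at most $N^4$ points.*

(i) *If $x\in B\setminus X$ and $X\cup\{x\}$ is $r$-separated, then $x$ is exposed with respect to $X$.*

(ii) *The points of $B$ that are not exposed with respect to $X$ can be covered by $3|X|$ balls of radius $r$.*

(iii) *Let $\Gamma$ be $\Gamma_V$, $\Gamma_A$ or $C$. There is a smooth function $\omega$, at least $c$ on $B$, such that $\omega P$ has norm at most $(Kj)^{j}$ in the Cameron–Martin space of $\Gamma(|x-y|^2)$, for every unit polynomial $P$ of degree $j\ge1$.*

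*In particular, if $P$ vanishes on $X$ and has degree at most $3p$, then*
$$\delta(x|X)\ge\varepsilon|P(x)|\qquad(x\in B).\tag{9}$$

*Proof.* Let $u(x)=(\hat x/|\hat x|)^{\otimes p}$, and let $\Pi$ be the projection onto the span of $u(X)$. The point $x$ is exposed if $|\Pi u(x)|^2\le3/4$. For points of $B$ at distance at least $r$, we have $|u(x)\cdot u(y)|\le(1-c)^p\le N^{-10}$. The Gram matrix of at most $N^5$ points that are $r$-separated is thus $\mathbb 1+o(1)$ in operator norm. This proves (i).

If $y_1,\dots,y_n$ are $r$-separated and not exposed, with $n\le N^5$, then $\frac34n\le\sum_i|\Pi u(y_i)|^2\le2|X|$. This proves (ii).

For (iii), write $\Gamma(|x-y|^2)=\int e^{-s|x|^2}e^{-s|y|^2}e^{2sx\cdot y}\,\nu(ds)$. Choose $0<s_0<s_1$ with $\nu([s_0,s_1])\ge c$, and put $\omega(x)=\int_{[s_0,s_1]}e^{-s|x|^2}\nu(ds)$. Comparing Taylor coefficients shows that, for $s\ge s_0$, the kernel $e^{2sx\cdot y}$ dominates $(Kj)^{-j}(1+x\cdot y)^j$ in the positive definite order. By Cauchy–Schwarz and the Schur product theorem, $\Gamma$ dominates $(Kj)^{-j}\omega(x)\omega(y)(1+x\cdot y)^j$. This gives the norm bound.

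Finally, $\delta(x|X)$ is the supremum of $|\psi(x)|$ over Cameron–Martin functions $\psi$ of norm one that vanish on $X$. This gives (9). ∎

### 2.5. Tangencies are rare

Let $1\le k\le(1-c)N$. A matrix $M$ is *good* for a $k$-plane $E$ if
$$\sigma_j(M|_E)\ge\varepsilon^5\sigma_j(M)\quad(j\le k),\qquad \|(\mathbb 1-\Pi_{ME})M\|\le\varepsilon^{-5}\sigma_k(M).\tag{10}$$

Consider an orbit $x_t=\Phi^t(x)$ and an $N\times k$ matrix $U$. Let $Q$ be an $N\times k$ isometry whose range contains that of $D\Phi^t(x)U$. Let $J=D\Phi(x_t)$, and let the columns of $W$ be the top $k$ right singular vectors of $M'=D\Phi^{\ell-1}(x_{t+1})$. All choices are made measurably. We call $(x,U)$ *tangent at time $t$* if $\sigma_k(W^TJQ)\le\varepsilon^2$.

If $(x,U)$ is not tangent and $\|J\|\le K$, then $M=M'J$ is good for the range of $Q$, with a factor $c/\varepsilon$ to spare. Indeed,
$$\sigma_j(MQ)\ge\varepsilon^2\sigma_j(M')\ge\varepsilon^2\sigma_j(M)/K .$$
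For a unit vector $u$, choose $y$ with $W^TJ(u-Qy)=0$ and $|y|\le K\varepsilon^{-2}$. Then $|M(u-Qy)|\le K\varepsilon^{-2}\sigma_{k+1}(M')\le K\varepsilon^{-4}\sigma_k(M)$.

**Lemma 5.** *Fix $n\le N^3$ pairs $(x^i,U^i)$ and a time $t\le2T-\ell$, and follow the orbits up to time $2T$. The probability that all of the following hold is at most $\varepsilon^{n/3}$:*

- *the orbits stay in $B$;*
- *each $x^i_t$ is exposed with respect to $\{x^i_s:s\ne t\}$, and also with respect to the union of the other orbits;*
- *each pair is tangent at time $t$.*

*Proof.* Condition on the orbits and suppose that the first two properties hold. Condition also on the Jacobians at all orbit points other than the $y_i=x^i_t$. This fixes the matrices $Q_i$ and $W_i$.

*Independent noise at the points $y_i$.* There is a unit polynomial $P_i$ of degree $2p$ that vanishes at all orbit points except $y_i$, with $|P_i(y_i)|\ge1/4$. Put $\psi=\omega P_i^3/(\omega P_i^3)(y_i)$ and $z=x-y_i$. Let $H$ be symmetric and traceless.

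- If $\tau\ge1/2$, shift $V$ by $-\frac\mu2\psi\,z\cdot Hz$.
- Otherwise, shift $A_{jl}$ by $\mu N^{-1/2}\psi\,[(Hz)_jz_l-(Hz)_lz_j]$.

In both cases $g$ is shifted by $Hz+O(|z|^2)$ near $y_i$, and its values and Jacobians at the other orbit points are unchanged. By Lemma 4(iii), the shift has Cameron–Martin norm at most $N^K(Kp)^{Kp}\|H\|_{\rm HS}\le\varepsilon^{-1/3}\|H\|_{\rm HS}$.

Add these shifts over $i$. For any matrices $Z_i$ with traceless symmetric parts $H_i$, the conditional variance of $\sum_i\mathrm{Tr}\,Z_i^TDg(y_i)$ is then at least $\varepsilon\sum_i\|H_i\|_{\rm HS}^2$. So we may write $D\Phi(y_i)=J_i'+\varepsilon\,\Xi_i$. Here the $\Xi_i$ are the traceless parts of independent GOE matrices with off-diagonal variance one, and they are independent of the $J'_i$. It remains to prove, for every fixed $k\times k$ matrix $M_0$, that
$$\mathbb P\big(\sigma_k(M_0+W^T\Xi Q)\le\varepsilon\big)\le\varepsilon^{1/3}.\tag{11}$$

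*Reduction to a $k\times k$ GOE matrix.* Rotate so that $W^TQ=\mathrm{diag}(c_j)$ with $c_j\in[0,1]$. For a $k\times k$ matrix $Z$, let $Z'$ be the symmetric part of $WZQ^T$. Then
$$2\|Z'\|_{\rm HS}^2=\sum_{j,l}(Z_{jl}^2+c_jc_lZ_{jl}Z_{lj})\ge\big\|\tfrac12(Z+Z^T)\big\|^2_{\rm HS},\qquad(\mathrm{Tr}\,Z')^2\le k\|Z'\|^2_{\rm HS}.$$
The variance of $\mathrm{Tr}\,Z^TW^T\Xi Q$ is $2\|Z'\|^2_{\rm HS}-\frac2N(\mathrm{Tr}\,Z')^2$. Since $k\le(1-c)N$, the matrix $W^T\Xi Q$ contains an independent summand $cG$, with $G$ a $k\times k$ GOE matrix.

*The least singular value.* Let $Y=(M_1+G)^{-1}$, with $M_1$ arbitrary and fixed. By the Schur complement formula, the reciprocal of a principal minor of $Y$ of size one or two is, up to sign, a monic polynomial of that degree in one entry of $G$. Such a minor therefore exceeds $u\ge1$ in modulus with probability at most $Ku^{-1/2}$. This holds in any orthonormal basis.

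The minors of size one along $e_j$ and $(e_j+e_l)/\sqrt2$ control the symmetric part of $Y$. The determinant of a $2\times2$ matrix is that of its symmetric part plus the square of its antisymmetric entry. So the minors of size two control the antisymmetric part. We get $\mathbb P(\|Y\|>KNu)\le KN^2u^{-1/2}$, which implies (11). ∎

### 2.6. Curves carrying planes

Fix a finite set $\mathcal A\subset(0,1)$ containing $\alpha_*$, and let $I=[-1,1]$. In the next two definitions, functions are holomorphic on $|z|<4$ and real on the real axis.

- A *frame* is an $N\times k$ matrix function $U$ such that $U(0)$ is an isometry and $\|U(z)-U(0)\|\le\eta$.
- A *strand* is a curve $\gamma$ with $\gamma(0)\in B'$, such that $\gamma'/R$ is a frame of width one, together with one frame of width $\lfloor\alpha N\rfloor$ for each $\alpha\in\mathcal A$.

We count $\gamma'/R$ among the frames of the strand. For $s\in I$, put $x_t(s)=\Phi^t(\gamma(s))$. For each frame, let $E_t(s)$ be the range of $D\Phi^t(\gamma(s))U(s)$. We say that $s$ is *good at time $t$* if, for every frame, $E_t(s)$ has dimension $k$ and $D\Phi^\ell(x_t(s))$ is good for it.

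**Lemma 6.** *Assume the conclusions of Lemmas 1 and 2 for all $\alpha\in\mathcal A$. Let $s$ be good at times $0,\ell,\dots,T-\ell$. Then there is $\lambda\ge e^{cT}$ such that $z\mapsto x_T(s+z/\lambda)$, with suitable frames spanning the planes $E_T(s+z/\lambda)$, is a strand.*

*For $s'\in I_s=[s-1/\lambda,s+1/\lambda]$, we have $|x_t(s')-x_t(s)|\le\eta$ for $t\le T$. For every frame, the least singular value of $D\Phi^T|_{E_0(s')}$ is at least $e^{-KT}$. For the frame of width $k=\lfloor\alpha N\rfloor$,*
$$\Lambda_k\big(D\Phi^T|_{E_0(s')}\big)\ge NT(S(\alpha)-o(1)).\tag{12}$$

We call the new strand a *child*.

*Proof.* We treat one block. Let $M(z)=D\Phi^\ell(\gamma(z))$ and $M=M(s)$, so that $\|M(z)-M\|\le e^{K\ell}R\le\eta^2$. Put $\lambda_1=|M\gamma'(s)|/R$. By (10) and Lemma 2, $\lambda_1\ge\frac12\varepsilon^5\|M\|\ge e^{c\ell}$.

The derivative of $\Phi^\ell\circ\gamma$ differs from its value at $s$ by at most $3\eta R\|M\|$. Apply the Schwarz lemma on the disc of radius $3$ about $s$. The curve $\tilde\gamma(z)=\Phi^\ell(\gamma(s+z/\lambda_1))$ then satisfies $|\tilde\gamma'(0)|=R$ and
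$$|\tilde\gamma'(z)-\tilde\gamma'(0)|\le4\eta R\|M\|/\lambda_1^2\le\eta R.$$

Multiply a frame $U$ on the right by a constant matrix so that $U(s)$ is an isometry. Then $\|U(z)-U(s)\|\le3\eta$. Write $MU(s)=WM_0$, with $W$ an isometry and $M_0$ square, and put $Z(z)=M(z)U(z)M_0^{-1}$. By (10) and Lemma 2, $\|M_0^{-1}\|\le\varepsilon^{-5}/\sigma_k(M)\le e^{K\ell}$. Hence
$$\|Z-W\|\le e^{K\ell}\eta\le\tfrac12,\qquad\|(\mathbb 1-WW^T)Z\|\le4\eta\varepsilon^{-10}.$$

The function $\hat U=Z(W^TZ)^{-1}$ spans the image planes. It equals $W$ at $s$ and stays within $8\eta\varepsilon^{-10}$ of $W$. By the Schwarz lemma, $\hat U(s+z/\lambda_1)$ is a frame.

The bound on $Z-W$ also shows that, for real $z$, the $j$-th singular value of $M(z)$ on the range of $U(z)$ is at least $\frac13\varepsilon^5\sigma_j(M)$. The loss in $\Lambda_k$ is thus $O(NL^3)=o(N\ell)$. Iterating over the $T/\ell$ blocks and using Lemma 2 proves all the claims. ∎

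To handle all strands at once, we discretize them. Truncate the Taylor series of $\gamma$ and of each frame at degree $\lceil L^7\rceil$. Round the coefficients and the parameter $s$ to multiples of $e^{-2L^7}$. We call the resulting step functions on $I$ a *sketch*, and mark their orbits with a circle.

The sketches form a deterministic family with $\exp O(N^2L^{14})$ members. They involve only $\exp O(NL^{14})$ different curves. By Lemma 1, for $t\le2T$,
$$|x^\circ_t(s)-x_t(s)|+\big\|D\Phi^t(x_0^\circ(s))U^\circ(s)-D\Phi^t(x_0(s))U(s)\big\|\le e^{-L^7/2}.\tag{13}$$
Write $O_t(s)=\{x^\circ_u(s):u<t\}$ and $O(s)=O_{2T+1}(s)$.

**Lemma 7.** *Whp, for every sketch there is a set $X_0\subset B$ of $O(L^{21})$ points with the following property. Let $s,s'\in I$, and let $X$ be $X_0$ or $X_0\cup O(s)$. For $t_0<t\le2T$, put $\delta_0=\delta\big(x^\circ_{t_0}(s')\,|\,X\cup O_{t_0}(s')\big)$. Then*
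$$\mathrm{dist}\big(x^\circ_t(s'),\ \mathrm{span}(X\cup O_t(s'))\big)\ge\min\big(\beta b^{\,t-t_0-1}\delta_0,\ 5r\big).\tag{14}$$
*For any one deterministic sketch, whp one can take $X_0=\emptyset$.*

The right side of (14) equals $5r$ as soon as $\delta_0\ge R^2$ and $t\ge t_0+T/4$.

*Proof.* Let $q=\lceil L^{15}\rceil$. Fix a sketched curve and a list of at most $2q$ grid parameters. Concatenate their orbits into a sequence $y_1,y_2,\dots$, and reveal the values $\Phi(y_i)$ in this order. With $F=\mathrm{span}(y_1,\dots,y_i)$, say that step $i$ *fails* if
$$\mathrm{dist}(\Phi(y_i),F)<\beta\,\delta(y_i\,|\,y_1,\dots,y_{i-1}).$$

By (4), the components of $g|_F$ orthogonal to $F$ are i.i.d. scalar fields, independent of the components along $F$. Their covariance dominates $(1-o(1))C/N$. To see this, use a basis adapted to $F$ and drop from (1) the independent terms $\partial_jA_{ij}$ with $j$ along $F$. By the chi-square lower tail, each step fails with conditional probability at most $e^{-cN}$.

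The probability of at least $q$ failures is therefore at most $2^{2q(2T+1)}e^{-cNq}$. There are $\exp O(NL^{14})$ choices of a curve and a list. So whp no list has $q$ failures.

Now start from the empty list. As long as appending some pair of parameters creates a new failure, append that pair. This stops after fewer than $q$ rounds. Let $X_0$ be the union of the orbits in the final list. No step fails along any two further orbits, and (8) gives (14) by induction on $t$.

For a single sketch, a union bound over the $e^{O(L^7)}$ pairs of parameters shows that whp the procedure stops at once. ∎

We need one more event. For a sketch, one of its frames and a time $t$, let $\mathcal T\subset I^n$, with $n=N^3$, be the set of parameter tuples for which the event of Lemma 5 occurs. Its expected Lebesgue measure is at most $2^n\varepsilon^{n/3}$. There are fewer than $e^n$ choices of sketch, frame and time. By Markov's inequality, whp
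$$|\mathcal T|\le\varepsilon^{n/4}\qquad\text{for all these choices.}\tag{15}$$

### 2.7. Beyond finite times

A strand is *viable* if there is a measurable set $\Omega\subset I$, with $|\Omega|\ge1$, such that:

(a) every $s\in\Omega$ is good at times $0,\ell,\dots,T-\ell$;

(b) for $s\in\Omega$, the points $x_0(s),\dots,x_T(s)$ are $4r$-separated;

(c) for $s,s'\in\Omega$ with $|s-s'|\ge\zeta$, we have $|x_{T/2}(s)-x_{T/2}(s')|\ge4r$.

**Proposition.** *Whp, every viable strand has viable children whose intervals $I_s\subset I$ are disjoint and have total length at least $1/6$. Moreover, any one deterministic strand is viable whp, uniformly in the strand.*

*Proof.* Assume (15) and the conclusions of Lemmas 1, 2 and 7. Steps 1 to 5 are then deterministic.

*Step 1: choosing the children.* By Vitali's covering lemma, there are disjoint intervals $I_s\subset I$, with $s\in\Omega$, whose union $\Omega_1$ has measure at least $1/5-o(1)$.

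By Lemma 6 and (13), the points $x^\circ_0(s),\dots,x^\circ_T(s)$ are $3r$-separated for every $s\in\Omega_1$. By (c), the parameters $s\in\Omega_1$ for which $x^\circ_{T/2}(s)$ lies in a given ball of radius $r$ form a set of diameter at most $2\zeta$. Lemma 4(ii) now gives, for every $X\subset B$ with $|X|\le L^{22}$,
$$\big|\{s\in\Omega_1:\ x^\circ_{T/2}(s)\text{ is not exposed with respect to }X\}\big|\le N\zeta.\tag{16}$$

*Step 2: the orbits keep spreading.* Let $X$ be as in Lemma 7. Suppose that $s'\in\Omega_1$ and that $x^\circ_{T/2}(s')$ is exposed with respect to $X$. By Lemma 4(i), it is also exposed with respect to $O_{T/2}(s')$. Multiplying the two polynomials and using (9) gives $\delta_0\ge\varepsilon/4$ at $t_0=T/2$. Hence
$$\mathrm{dist}\big(x^\circ_t(s'),\ \mathrm{span}(X\cup O_t(s'))\big)\ge5r\qquad(T\le t\le2T).\tag{17}$$

Let $\Omega_2$ be the set of $s\in\Omega_1$ for which $x^\circ_{T/2}(s)$ is exposed with respect to $X_0$. By (16), $|\Omega_1\setminus\Omega_2|\le N\zeta$. For $s\in\Omega_2$, the whole orbit $O(s)$ is $3r$-separated, and its part from time $T$ on is $5r$-separated. By (13), this gives (b) for the children.

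Next, for $T\le t\le2T$ and any ball $\mathcal B$ of radius $r$,
$$|\{s\in\Omega_2:x_t^\circ(s)\in\mathcal B\}|\le N\zeta.\tag{18}$$
To see this, pick one $s$ in this set and apply (16) and (17) with $X=X_0\cup O(s)$.

*Step 3: each child spreads.* Let $s,s'\in\Omega_2$ belong to the same child, with child parameters at least $\zeta$ apart. The points $y=x^\circ_T(s)$ and $y'=x^\circ_T(s')$ satisfy $\zeta R/2\le|y-y'|\le3R$. Multiply the following four unit polynomials:

- a linear form that vanishes on $X_0$ and is at least $4r$ at $y'$, which exists by (17);
- an affine function that vanishes at $y$ and is at least $c\zeta R$ at $y'$;
- the polynomial of Lemma 4(i) for $y'$ and the set $O(s)\setminus\{y\}$;
- the polynomial of Lemma 4(i) for $y'$ and the set $O_T(s')$.

By (9), we get $\delta_0\ge c\varepsilon\zeta R\ge R^2$ for $t_0=T$ and $X=X_0\cup O(s)$. Now (14) at time $3T/2$ gives (c) for the children.

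*Step 4: few tangencies.* Fix a frame and a time $t\in[T,2T-\ell]$. Suppose that the sketch is tangent at time $t$ on a subset of $\Omega_2$ of measure at least $N^{-2}$. Draw $n=N^3$ independent uniform parameters $s_i$ from this subset.

Each $x_t^\circ(s_i)$ is exposed with respect to the rest of its own orbit, by Lemma 4(i). The other orbits contain at most $N^4$ points. By Lemma 4(ii) and (18), the probability that $x^\circ_t(s_i)$ is not exposed with respect to them is at most $3N^4\cdot N\zeta\cdot N^2=3N^{-13}$. It follows that $|\mathcal T|\ge\frac12N^{-2n}$, which contradicts (15).

So there is a set $\Omega_3\subset\Omega_2$, with $|\Omega_1\setminus\Omega_3|\le1/N$, on which no frame of the sketch is tangent at any time in $[T,2T-\ell]$.

*Step 5: back to the strand.* We show by induction that each $s\in\Omega_3$ is good at times $t=T,T+\ell,\dots,2T-\ell$.

The least singular value of $D\Phi^t(x_0(s))U(s)$ is at least $e^{-KT}$. For $t=T$ this is in Lemma 6, and for later $t$ it follows from the earlier good blocks. By (13), the true and sketched planes are then within $e^{-L^7/3}$ of each other. So are the two block matrices.

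The sketch satisfies (10) with a factor $c/\varepsilon$ to spare. The singular values $\sigma_j(M)$ that enter (10) lie between $e^{-K\ell}$ and $e^{K\ell}$. Hence the strand satisfies (10) as well. This gives (a) for the children.

A child is therefore viable whenever $\Omega_3$ fills half of its interval. The other intervals have total length at most $2/N$. This proves the first claim.

*Step 6: a deterministic strand.* Here we take $X_0=\emptyset$. By (8) and (14) with $t_0=0$, every orbit $O(s)$ is $5r$-separated, which gives (b). The argument of Step 3 with $t_0=0$, using only the second and third factors, gives (c). By Lemma 5 with $n=1$, the parameters that are tangent at some time before $T$ have expected measure at most $KT\varepsilon^{1/3}$. The argument of Step 5 then gives (a) outside a set that whp has measure $o(1)$. ∎

### 2.8. From volume to entropy

Let $k_*=\lfloor\alpha_*N\rfloor$. Consider the strands $\gamma(z)=x+Rze_1$, where $x$ ranges over a small centred cube in the span of $e_2,\dots,e_{k_*}$. Give them the constant frames $(e_1,\dots,e_k)$. For $z\in I$, they fill a flat $k_*$-dimensional box $\mathcal D$. By the Proposition, Fubini's theorem and Markov's inequality, whp at least half of them are viable.

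Now fix such a realization, and with it $N$. Let $Z_n\subset\mathcal D$ be the set of points where
$$\Lambda_k\big(D\Phi^{nT}|_{\mathrm{span}(e_1,\dots,e_k)}\big)\ge nTN(S(\alpha)-o(1))\qquad\text{for all }k=\lfloor\alpha N\rfloor,\ \alpha\in\mathcal A.\tag{19}$$
The error term is that of (12), so it does not depend on $n$. Iterating the Proposition shows that $Z_n$ has relative measure at least $\frac12\,12^{-n}$, **for every $n$**.

We use Yomdin's theorem [20] in the following form. Let $\Phi$ be a $C^\infty$ self-map of a compact manifold and $\mathcal D$ a smooth cube in it. For every $\epsilon>0$ there is $\delta>0$ with the following property. For all large $t$ and every $(t,\delta)$-Bowen ball, the image under $\Phi^t$ of the part of $\mathcal D$ inside that ball has volume at most $e^{\epsilon t}$, counted with multiplicity.

Take $\epsilon=1$, and let $Y_n$ be a maximal $(nT,\delta)$-separated subset of $Z_n$. Its Bowen balls cover $Z_n$. By (19) with $\alpha=\alpha_*$,
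$$\liminf_{n\to\infty}\frac{\ln|Y_n|}{nT}\ \ge\ N(\Sigma(m)-o(1))-\frac{\ln12}T-1 .$$
This proves Theorem 1(i), which is trivial for $m\ge1$. Together with Section 2.3, it proves Theorem 1(ii). ∎

For Theorem 2, let $\nu$ be a limit point of the uniform measures on the orbit segments of length $nT$ that start in $Y_n$. By Misiurewicz's proof of the variational principle [19, Theorem 8.6], $\nu$ is invariant and has entropy at least $N\Sigma(m)-o(N)$.

The functions $\Lambda_k(D\Phi^j)$ are subadditive in $j$ and upper semicontinuous in $x$. So (19) gives $\int\Lambda_k(D\Phi^j)\,d\nu\ge jN(S(\alpha)-o(1))$ for every $j$. The $\nu$-average of $\sum_{j\le\alpha N}\chi_j$ is therefore at least $NS(\alpha)-o(N)$.

Every ergodic component of $\nu$ obeys the matching upper bounds (7). Hence some component has entropy $N\Sigma(m)+o(N)$ and satisfies $\sum_{j\le\alpha N}\chi_j=NS(\alpha)+o(N)$ for all $\alpha\in\mathcal A$. Let $\mathcal A$ increase slowly with $N$ to a dense set. Since the exponents are ordered, $\chi_{\lfloor\alpha N\rfloor}\to S'(\alpha)$. ∎

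## 3. Outlook

For a solenoidal force, the Kac–Rice rate of the fixed points of (3) is also the rate at which a single, typical system generates distinguishable trajectories. In particular, the May–Wigner threshold is exactly the onset of extensive topological entropy.

The replica calculation shows where the common value comes from. The number $\Sigma(m)$ is the large deviation cost for a normalized chi-square variable to equal $m^2$. This is the cost of preventing the new component of a tangent vector from growing during one step. That component is insensitive to the symmetry of the Jacobian, so the lower bound does not depend on $\tau$. If the prediction of [6] is correct, the entropy for $\tau>0$ and $m<1$ strictly exceeds the quenched complexity.

Three questions remain open.

1. We have not treated the continuous-time flow. For its Euler scheme with step $\Delta/\mu$, $0<\Delta<2$, Theorem 1(i) gives $h\ge N\Sigma(m/\Delta)-o(N)$. This bound is empty when $\Delta\le m$.
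2. For fixed $\tau>0$ we have only the lower bound. The pairings discarded in Lemma 3 then survive, and we expect the entropy to be larger.
3. The sets $Z_n$ lose Lebesgue measure at a rate that vanishes as $N\to\infty$, but we have not shown that this rate is zero. It is therefore not known whether the spectrum of Theorem 2 is that of a physical measure.

## References

[1] Gardner M R and Ashby W R 1970 *Nature* **228** 784

[2] May R M 1972 *Nature* **238** 413

[3] Fyodorov Y V and Khoruzhenko B A 2016 *Proc. Natl Acad. Sci. USA* **113** 6827

[4] Arnoulx de Pirey T and van Wijland F 2022 Nonlinear analog of the complexity-stability transition in random dynamical systems: a replica calculation, arXiv:2207.04468

[5] Ipsen J R and Forrester P J 2018 Kac–Rice fixed point analysis for single- and multi-layered complex systems, arXiv:1807.05790

[6] Lacroix-A-Chez-Toine B, Le Doussal P and Ros V 2026 Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324

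[7] Ben Arous G, Fyodorov Y V and Khoruzhenko B A 2021 *Proc. Natl Acad. Sci. USA* **118** e2023719118

[8] Wainrib G and Touboul J 2013 *Phys. Rev. Lett.* **110** 118101

[9] Engelken R, Wolf F and Abbott L F 2020 Lyapunov spectra of chaotic recurrent neural networks, arXiv:2006.02427

[10] Clark D G 2026 Lyapunov spectrum of random neural networks, arXiv:2610.12426

[11] Wang H A and Dai W P 2026 Full Lyapunov spectra of random neural networks, part I, arXiv:2610.14922

[12] Newman C M 1986 *Commun. Math. Phys.* **103** 121

[13] Chernov N and Markarian R 2006 *Chaotic Billiards* (American Mathematical Society)

[14] Kaloshin V Yu and Hunt B R 2007 *Ann. Math.* **165** 89

[15] Bolthausen E 2014 *Commun. Math. Phys.* **325** 333

[16] Adler R J and Taylor J E 2007 *Random Fields and Geometry* (Springer)

[17] Nica A and Speicher R 2006 *Lectures on the Combinatorics of Free Probability* (Cambridge University Press)

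[18] Ruelle D 1978 *Bol. Soc. Bras. Mat.* **9** 83

[19] Walters P 1982 *An Introduction to Ergodic Theory* (Springer)

[20] Yomdin Y 1987 *Israel J. Math.* **57** 285
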